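\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Two-Copy Variational Inequality Approach to Linearly Convergent Generalized Nash Equilibrium Seeking without Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider variational generalized Nash equilibria (v-GNE) of strongly monotone games with nonlinear convex shared constraints. Tatarenko, Latafat, and Bemporad recently showed that they can be computed over a network without dual variables, with squared error $O(1/t)$. We prove that dual variables are not needed for linear convergence either. Each agent keeps a second copy of its action, and the v-GNE problem becomes equivalent to a single-level variational inequality with a Lipschitz operator and only local constraints. Projected steps with constant parameters then converge linearly from every initial point. The local sets are polytopes, and the remaining constraints have Lipschitz gradients. We assume only that a multiplier exists, so linear independence and strict complementarity may both fail. The convergence remains linear under partial-decision information over time-varying directed graphs, with memory and messages whose size does not depend on the number of constraints. A self-tuning version needs no knowledge of any problem or network constant. Finally, we show that stable uncoupled schemes with only one copy cannot even have summable errors.
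\end{abstract}

\begin{IEEEkeywords}
Variational generalized Nash equilibrium, linear convergence, primal methods, nonlinear shared constraints, time-varying directed networks
\end{IEEEkeywords}

\section{Introduction}

In a generalized Nash equilibrium problem, selfish agents minimize their own costs subject to constraints on their joint action~\cite{FK}. Such constraints describe the capacity of a power grid, a road network, or a communication channel. They are often nonlinear, and they may far outnumber the decision variables. The solution usually sought is the variational equilibrium (v-GNE), at which each constraint carries one price common to all agents.

The standard distributed algorithms compute these prices explicitly. Every agent stores a multiplier for each constraint and reconciles it with those of its neighbors. For affine constraints, this gives convergent schemes with constant stepsizes under partial-decision information~\cite{Pavel,BBG}. Meng and Li~\cite{ML} obtain a linear rate when there are no local constraints and each agent's constraint matrix has full row rank. For separable nonlinear constraints, Li, Pavel, Antsaklis, and Lin~\cite{LPAL} prove that a fixed stepsize gives convergence from a prescribed compact set of initial conditions, over a fixed undirected graph. The method of~\cite{YHE} for linear equality constraints keeps local multipliers without exchanging them, and its target is a general equilibrium rather than the variational one.

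Less is known about methods with no dual state. For linear equality constraints, a primal--dual iteration can be rewritten in primal variables~\cite{Mal}. The primal methods of~\cite{ZHM,YJSY} for variational inequalities (VIs) with nonlinear constraints solve a centralized quadratic program at every step and have sublinear guarantees. The work closest to ours is that of Tatarenko, Latafat, and Bemporad~\cite{TLB}. They write the v-GNE problem as a hierarchical VI whose lower level minimizes a smooth penalty, and they let the weight of the pseudo-gradient vanish with time. Their agents exchange only estimates of the joint action, over a fixed undirected graph, and the squared distance to the v-GNE decays as $O(1/t)$. The guarantees for general hierarchical VIs, including the accelerated ones, are also polynomial~\cite{SY,BCCH}. This raises the question of whether a sublinear rate is the price of removing the multipliers.

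We show that it is not. The scheme of~\cite{TLB} can express a price only by violating a constraint, so it must slow down in order to become feasible. We give the two tasks to two variables. Besides its action $a^i$, agent $i$ holds a \emph{request} $y^i$ in the same local set. The requests follow the penalty iteration with a \emph{constant} weight, applied to the constraints linearized at the current action. They never become feasible, but their limiting violation is exactly proportional to a multiplier. The actions follow a second penalty iteration, shifted by this violation. The shift removes their bias.

Our contributions are the following.
\begin{itemize}
\item We reformulate the v-GNE problem exactly as a VI over two copies of the local action sets, with a Lipschitz operator. The projected iteration for this VI converges linearly from every initial point, with constant parameters (Theorem~\ref{th:central}). No constraint qualification beyond the existence of a multiplier is used.
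\item We prove linear convergence under partial-decision information over time-varying directed graphs with row-stochastic weights (Theorem~\ref{th:distr}). Each agent stores and sends two vectors of the size of the joint action, and evaluates only the constraints in which it takes part. We know of no earlier linear rate for nonlinear shared constraints in this setting, with or without dual variables.
\item We give a self-tuning version that converges linearly on every game and network in our class, without knowing any of their constants (Theorem~\ref{th:tuning}).
\item We show that one copy is not enough. If the state consists only of actions or their estimates, no continuous time-invariant uncoupled scheme converges, and no stable time-varying one has summable errors (Theorem~\ref{th:lower}). This covers both algorithms of~\cite{TLB}.
\end{itemize}

Several ingredients are classical. A quadratic penalty for a linear program gives an exact least-norm dual solution at a finite penalty weight~\cite{MM,Man}. The shifted penalty is that of the augmented Lagrangian~\cite{Roc73}. Replacing the multiplier by a function of the primal point is the idea behind differentiable exact penalties~\cite{Fle,GP,AS,EFOS}, which solve a least-squares problem at each evaluation and rely on linear independence. Here that problem is replaced by one projected step in the action space, and we prove that the coupled iteration contracts even when the constraints are degenerate.

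Section~\ref{sec:problem} states the problem and Section~\ref{sec:reform} gives the reformulation. Sections~\ref{sec:central} and~\ref{sec:distr} analyze the centralized and distributed schemes, and Section~\ref{sec:lower} contains the lower bound. Three auxiliary lemmas are proved in the Appendix.

\subsection{Notation}
Let $[N]=\{1,\dots,N\}$. Square brackets stack vectors, and a superscript $i$ selects the block of agent $i$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The positive part $[\cdot]_+$ and vector inequalities are taken componentwise. The Jacobian of $g:\R^D\to\R^m$ is $\nabla g(a)\in\R^{m\times D}$. For a closed convex set $X$, $\Pi_X$ is the projection and $\mathcal N_X$ is the normal cone. The problem $\VI(X,F)$ asks for $x\in X$ with $-F(x)\in\mathcal N_X(x)$. Its solution set $\SOL(X,F)$ is the set of fixed points of $x\mapsto\Pi_X[x-\gamma F(x)]$, for any $\gamma>0$.

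\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ agents. Agent $i$ chooses $a^i\in A^i\subseteq\R^{d_i}$ and has the cost $J^i(a)$, where $a=[a^1,\dots,a^N]\in\R^D$. Put $A=A^1\times\dots\times A^N$. The joint action must also belong to
\[
C=\{a\in\R^D: g(a)\le0\},\qquad g=[g_1,\dots,g_m].
\]
The pseudo-gradient is $M=[M^1,\dots,M^N]$, where $M^i=\nabla_{a^i}J^i$.

\begin{definition}
A \emph{v-GNE} is a solution of $\VI(A\cap C,M)$.
\end{definition}

\begin{assumption}\label{as:convex}
Each $J^i$ is continuously differentiable and convex in $a^i$. Each $g_j$ is convex and continuously differentiable. Each $A^i$ is a bounded polyhedron, and $A\cap C\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The mapping $M$ is $\mu$-strongly monotone on $A$, with $\mu>0$. There are compact convex sets $Q^i\supseteq A^i$ such that, on $Q=Q^1\times\dots\times Q^N$, $M$ is $L_M$-Lipschitz and $\nabla g$ is $L_g$-Lipschitz.
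\end{assumption}

The set $Q$ serves only to contain the agents' initial estimates of one another, and $Q=A$ is allowed. We take $L_M\ge\mu$, and we fix positive numbers $G\ge\max_Q\|\nabla g\|$ and $\Delta\ge\operatorname{diam}Q$.

Under these assumptions there is exactly one v-GNE $a^\star$, and it is a generalized Nash equilibrium~\cite{FK,FP}. By convexity, a point $a\in A$ equals $a^\star$ whenever some $\lambda\in\R^m$ satisfies the KKT conditions
\begin{equation}\label{eq:KKT}
-M(a)-\nabla g(a)^\top\lambda\in\mathcal N_A(a),\qquad \lambda\ge0,\quad g(a)\le0,\quad \ip{\lambda}{g(a)}=0 .
\end{equation}

\begin{assumption}\label{as:mult}
The set $\Lambda$ of vectors $\lambda$ satisfying~\eqref{eq:KKT} at $a=a^\star$ is nonempty.
\end{assumption}

The set $\Lambda$ may be unbounded. We denote its element of least norm by $\lambda^\star$ and write
\[
M^\star=M(a^\star),\qquad K=\nabla g(a^\star),\qquad L=L_M+L_g\bigl(3G\Delta+\|\lambda^\star\|\bigr).
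\]
Assumption~\ref{as:mult} follows from the error bound assumed in~\cite{TLB}, and hence from Slater's condition.

\begin{lemma}\label{lem:eb}
Let Assumptions~\ref{as:convex} and~\ref{as:smooth} hold. If $\dist(a,A\cap C)\le\kappa\|[g(a)]_+\|$ for some $\kappa>0$ and all $a\in A$, then $\Lambda\ne\emptyset$ and $\|\lambda^\star\|\le\kappa\|M^\star\|$.
\end{lemma}

\begin{remark}
Our assumptions differ from those of~\cite{TLB} in two further respects. We ask that $\nabla g$, rather than the gradient of the penalty, be Lipschitz. We also take the local sets to be polyhedral. A smooth convex local constraint $h(a^i)\le0$ is covered by listing it among the $g_j$, and only agent $i$ will evaluate it. Such constraints can even be enforced on the actions at all times. Indeed, the proofs are unchanged if the actions (but not the requests) are projected onto a closed convex product set $A'$ with $A\cap C\subseteq A'\subseteq A$, because $\mathcal N_A(a^\star)\subseteq\mathcal N_{A'}(a^\star)$. Convex sets with no description by finitely many smooth inequalities are not covered.
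\end{remark}

Assumptions~\ref{as:convex}--\ref{as:mult} are in force throughout Sections~\ref{sec:reform}--\ref{sec:distr}.

\section{Two-Copy VI Reformulation}\label{sec:reform}

Fix $\eps,\theta\in(0,1]$. For a joint action $a$ and a joint request $y$, define
\begin{equation}\label{eq:vpi}
v(a,y)=\bigl[g(a)+\nabla g(a)(y-a)\bigr]_+,\qquad \pi(a,y)=\bigl[g(a)+\theta v(a,y)\bigr]_+ .
\end{equation}
Thus $v$ is the amount by which the request violates the constraints linearized at the action. Define $F=[F_a,F_y]$ by
\begin{equation}\label{eq:F}
F_a(a,y)=\nabla g(a)^\top\pi(a,y)+\theta\eps M(a),\qquad
F_y(a,y)=\nabla g(a)^\top v(a,y)+\eps M(a).
\end{equation}
The \emph{two-copy VI} is $\VI(A\times A,F)$. If the shift $\theta v$ is deleted, $F_a$ becomes the regularized operator of~\cite{TLB} with the quadratic penalty. The operator $F$ is Lipschitz, uniformly in $\eps$ and $\theta$.

\begin{lemma}\label{lem:lip}
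For all $a,a',y,y'\in Q$,
\begin{align}
\|v(a,y)-v(a',y')\|&\le (L/G)\|a-a'\|+G\|y-y'\|,\label{eq:lipv}\\
\|F_y(a,y)-F_y(a',y')\|&\le L\|a-a'\|+G^2\|y-y'\|,\label{eq:lipy}\\
\|F_a(a,y)-F_a(a',y')\|&\le (G^2+2L)\|a-a'\|+\theta G^2\|y-y'\|.\label{eq:lipa}
\end{align}
\end{lemma}

At $a=a^\star$, the map $F_y(a^\star,\cdot)$ is the gradient of the convex function
\[
\phi_\eps(y)=\eps\ip{M^\star}{y}+\tfrac12\|[\ell(y)]_+\|^2,\qquad \ell(y)=g(a^\star)+K(y-a^\star).
\]
This is the quadratic penalty function of a \emph{linear} program. Let $Y_\eps$ be the set of its minimizers over $A$, and let $\phi_\eps^\star$ be the minimum value.

Hoffman's theorem~\cite{Hof} bounds the distance to a nonempty polyhedron by the residual of its defining inequalities, with a constant that depends only on their coefficient matrix. Hence there is $H>0$ such that every nonempty set of the form $S=\{y\in A:\ell(y)\le q,\ \ip{M^\star}{y}\le q_0\}$ satisfies
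\begin{equation}\label{eq:hoffman}
\dist(y,S)\le H\bigl(\|[\ell(y)-q]_+\|+[\ip{M^\star}{y}-q_0]_+\bigr)\qquad\forall y\in A .
\end{equation}
Set
\begin{equation}\label{eq:c}
c=\min\Bigl\{G^2,\ L,\ \frac1{8H^2(1+\|\lambda^\star\|)^2},\ \frac1{2H\Delta}\Bigr\}.
\end{equation}

Part (i) of the next proposition is the dual exactness of~\cite{MM,Man} in our setting. Part (ii) follows the usual route from Hoffman's bound to quadratic growth (see, e.g.,~\cite{NNG}), keeping track of the dependence on $\eps$.

\begin{proposition}\label{prop:exact}
There is $\eps^\star\in(0,1]$ such that, for every $\eps\in(0,\eps^\star]$:
\begin{enumerate}
\item[(i)] $v(a^\star,y)=\eps\lambda^\star$ for all $y\in Y_\eps$;
\item[(ii)] $\phi_\eps(y)-\phi_\eps^\star\ge c\,\eps\dist(y,Y_\eps)^2$ for all $y\in A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $I=\{j:g_j(a^\star)=0\}$, let $K_I$ consist of the corresponding rows of $K$, and put $n^\star=-M^\star-K^\top\lambda^\star$. The pair $(\lambda^\star_I,n^\star)$ minimizes $\frac12\|\lambda_I\|^2$ over $(\lambda_I,n)\in\R_+^I\times\mathcal N_A(a^\star)$ subject to
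\[
M^\star+K_I^\top\lambda_I+n=0 .
\]
All these constraints are polyhedral, so the equation has a Lagrange multiplier $u\in\R^D$~\cite[Cor.~23.8.1]{Roc70}. That is, the same pair minimizes $\frac12\|\lambda_I\|^2-\ip{u}{K_I^\top\lambda_I+n}$ over $\R_+^I\times\mathcal N_A(a^\star)$. Minimizing in each variable separately gives
\[
\lambda_I^\star=[K_Iu]_+,\qquad \ip{u}{n}\le0=\ip{u}{n^\star}\quad\forall n\in\mathcal N_A(a^\star).
\]
In particular, $u$ is tangent to the polyhedron $A$ at $a^\star$. We can therefore choose $\eps^\star\in(0,1]$ such that, for all $\eps\in(0,\eps^\star]$,
\begin{equation}\label{eq:epsstar}
y_\eps:=a^\star+\eps u\in A,\qquad g_j(a^\star)+\eps(Ku)_j\le0\quad\forall j\notin I .
\end{equation}
Then $[\ell(y_\eps)]_+=\eps\lambda^\star$ and $\nabla\phi_\eps(y_\eps)=-\eps n^\star$. For $y\in A$ it follows that
\[
\ip{\nabla\phi_\eps(y_\eps)}{y-y_\eps}=-\eps\ip{n^\star}{y-a^\star}\ge0 .
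\]
For all $s,s'\in\R^m$,
\[
\tfrac12\|[s]_+\|^2\ge\tfrac12\|[s']_+\|^2+\ip{[s']_+}{s-s'}+\tfrac12\|[s]_+-[s']_+\|^2,
\]
since the two sides differ by $\ip{[s']_+}{[s]_+-s}\ge0$. Take $s=\ell(y)$ and $s'=\ell(y_\eps)$, and write $\tilde v=[\ell(y)]_+-\eps\lambda^\star$. We obtain
\begin{equation}\label{eq:gap}
\delta:=\phi_\eps(y)-\phi_\eps(y_\eps)\ge\tfrac12\|\tilde v\|^2\qquad\forall y\in A .
\end{equation}
Hence $y_\eps\in Y_\eps$, and $\tilde v=0$ for every $y\in Y_\eps$.

(ii) By (i) and the definition of $\phi_\eps$,
\[
Y_\eps=\{y\in A:\ \ell(y)\le\eps\lambda^\star,\ \ip{M^\star}{y-y_\eps}\le0\}.
\]
For $y\in A$ we have $\|[\ell(y)-\eps\lambda^\star]_+\|\le\|\tilde v\|$ and
\[
\eps\ip{M^\star}{y-y_\eps}=\delta-\tfrac12\|\eps\lambda^\star+\tilde v\|^2+\tfrac12\|\eps\lambda^\star\|^2\le\delta+\eps\|\lambda^\star\|\|\tilde v\| .
\]
By~\eqref{eq:hoffman} and~\eqref{eq:gap}, the distance $d=\dist(y,Y_\eps)$ satisfies
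\[
d\le H(1+\|\lambda^\star\|)\sqrt{2\delta}+H\delta/\eps .
\]
One of the two terms is at least $d/2$. If it is the first, then $\delta\ge d^2/(8H^2(1+\|\lambda^\star\|)^2)$. If it is the second, then $\delta\ge\eps d/(2H)\ge\eps d^2/(2H\Delta)$. In both cases $\delta\ge c\eps d^2$.
\end{proof}

Let $Z^\star=\{a^\star\}\times Y_\eps$, with $\eps\le\eps^\star$. By Proposition~\ref{prop:exact}(i) and complementarity,
\begin{equation}\label{eq:onZ}
\pi=[g(a^\star)+\theta\eps\lambda^\star]_+=\theta\eps\lambda^\star=\theta v\qquad\text{on }Z^\star .
\end{equation}
On $Z^\star$ we thus have $F_a=\theta\eps(M^\star+K^\top\lambda^\star)$ and $F_y=\nabla\phi_\eps$. Consequently,
\begin{equation}\label{eq:incl}
Z^\star\subseteq\SOL(A\times A,F).
\end{equation}
Theorem~\ref{th:central} will show that equality holds for small $\theta$.

\begin{example}\label{ex:two}
For $p\in[1,2]^2$, let $\Gamma_p$ be the game with two agents and
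\[
A^i=[-1,1],\qquad J^i(a)=\tfrac12(a^i-p^i)^2,\qquad g(a)=a^1+a^2 .
\]
Here $a^\star=\frac12[p^1-p^2,\ p^2-p^1]$ and $\lambda^\star=\frac12(p^1+p^2)$. In~\eqref{eq:epsstar} we may take $u=\frac12[\lambda^\star,\lambda^\star]$ and $\eps^\star=\frac12$. With a constant weight $\eps\le\frac12$, the regularized solution of~\cite{TLB} for the quadratic penalty violates the constraint by $2\eps\lambda^\star/(2+\eps)$. On $Z^\star$ the action is exactly $a^\star$, and the violation is carried by the request: $y^1+y^2=\eps\lambda^\star$.
\end{example}

\section{Centralized Two-Copy Scheme}\label{sec:central}

Suppose first that every agent sees the current pair $z=[a,y]$. Algorithm~\ref{alg:central} iterates the map
\[
T(z)=\Pi_{A\times A}[z-\gamma F(z)].
\]

\begin{algorithm}[ht]
\caption{Centralized two-copy scheme}\label{alg:central}
\begin{algorithmic}[1]
\State \textbf{Initialization:} arbitrary $a^i(0),y^i(0)\in A^i$, and constants $\eps,\theta,\gamma$.
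\For{$t=0,1,2,\dots$}
\State Agent $i\in[N]$ sets
\begin{align*}
a^i(t+1)&=\Pi_{A^i}\bigl[a^i(t)-\gamma F_a^i(a(t),y(t))\bigr],\\
y^i(t+1)&=\Pi_{A^i}\bigl[y^i(t)-\gamma F_y^i(a(t),y(t))\bigr].
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathcal J_i\subseteq[m]$ index the constraints that depend on $a^i$. Constant constraints can be discarded, so we may assume $\bigcup_i\mathcal J_i=[m]$. In one step, agent $i$ evaluates $M^i$ and the pairs $(g_j,\nabla g_j)$, $j\in\mathcal J_i$, at a single point. The numbers $v_j$ and $\pi_j$ are formed one constraint at a time and then discarded. No vector of length $m$ is stored.

We call $(\eps,\theta,\gamma)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
0<\eps\le\eps^\star,\qquad 0<\theta\le\theta^\star\eps^3,\qquad 0<\gamma\le\frac1{2G^2},\qquad\text{where }\theta^\star=\min\Bigl\{1,\frac{c^2\mu}{64G^2L^2}\Bigr\}.
\end{equation}
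For such parameters, put
\[
\beta=\frac{c\mu\theta\eps^2}{8L^2},\qquad \nu=\frac{\gamma\theta\eps\mu}{4},\qquad \|[a,y]\|_\beta^2=\|a\|^2+\beta\|y\|^2 ,
\]
and let $E(z)$ be the distance from $z$ to $Z^\star$ in the norm $\|\cdot\|_\beta$. From $c\le\min\{G^2,L\}$, $\mu\le L$, and $\eps\le1$, we get
\begin{equation}\label{eq:cons}
\frac{2\theta L^2}{G^2}\le\frac{\eps\mu}4,\qquad 2\theta^2G^2\le\frac{\beta c\eps}4,\qquad \theta\mu\le\frac c2,\qquad \gamma c\eps\le\frac12,\qquad \theta^2\le\beta\le1 .
\end{equation}
In particular, $\nu\le1/16$.

In the next two lemmas the parameters are admissible, $[a,y]\in A\times A$, and $[a^+,y^+]=T([a,y])$. We write
\[
r=\|a-a^\star\|,\quad d=\dist(y,Y_\eps),\qquad r_+=\|a^+-a^\star\|,\quad d_+=\dist(y^+,Y_\eps).
\]

\begin{lemma}\label{lem:action}
We have $r_+^2\le(1-\gamma\theta\eps\mu)\,r^2+\gamma\theta^2\|v(a,y)-\eps\lambda^\star\|^2$.
\end{lemma}

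\begin{proof}
Put $\pi=\pi(a,y)$, $\pi^\star=\theta\eps\lambda^\star$, $\tilde v=v(a,y)-\eps\lambda^\star$, and $F^\star=K^\top\pi^\star+\theta\eps M^\star$. Convexity of $g$ gives
\[
K(a-a^\star)\le g(a)-g(a^\star)\le\nabla g(a)(a-a^\star).
\]
Since $\pi,\pi^\star\ge0$ and $M$ is strongly monotone,
\[
\ip{F_a(a,y)-F^\star}{a-a^\star}\ge\theta\eps\mu r^2+\ip{\pi-\pi^\star}{g(a)-g(a^\star)} .
\]
The map $[\cdot]_+$ is firmly nonexpansive, so~\eqref{eq:vpi} and~\eqref{eq:onZ} yield
\[
\|\pi-\pi^\star\|^2\le\ip{\pi-\pi^\star}{g(a)-g(a^\star)+\theta\tilde v}.
\]
By Young's inequality, we conclude that
\begin{equation}\label{eq:mono}
\ip{F_a(a,y)-F^\star}{a-a^\star}\ge\theta\eps\mu r^2+\tfrac12\|\pi-\pi^\star\|^2-\tfrac12\theta^2\|\tilde v\|^2 .
\end{equation}
Moreover, the vector
\[
F_a(a,y)-F^\star=\nabla g(a)^\top(\pi-\pi^\star)+\theta\eps\bigl((\nabla g(a)-K)^\top\lambda^\star+M(a)-M^\star\bigr)
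\]
has norm at most $G\|\pi-\pi^\star\|+\theta\eps Lr$. By~\eqref{eq:KKT}, $a^\star=\Pi_A[a^\star-\gamma F^\star]$. Nonexpansiveness of $\Pi_A$ and~\eqref{eq:mono} now give
\[
r_+^2\le\bigl(1-2\gamma\theta\eps\mu+2\gamma^2\theta^2\eps^2L^2\bigr)r^2-\gamma(1-2\gamma G^2)\|\pi-\pi^\star\|^2+\gamma\theta^2\|\tilde v\|^2 .
\]
The claim follows from $2\gamma G^2\le1$ and $2\gamma\theta\eps L^2\le\theta L^2/G^2\le\mu$.
\end{proof}

\begin{lemma}\label{lem:request}
We have $d_+^2\le\bigl(1-\frac{\gamma c\eps}2\bigr)d^2+\frac{2\gamma L^2}{c\eps}\,r^2$.
\end{lemma}

\begin{proof}
Let $y^\circ=\Pi_A[y-\gamma\nabla\phi_\eps(y)]$, $d_\circ=\dist(y^\circ,Y_\eps)$, and $\bar y=\Pi_{Y_\eps}(y)$. The function $\phi_\eps$ is convex, its gradient is $G^2$-Lipschitz, and $\gamma\le1/G^2$. Therefore
\[
\phi_\eps(y^\circ)-\phi_\eps^\star\le\ip{\nabla\phi_\eps(y)}{y^\circ-\bar y}+\frac{\|y^\circ-y\|^2}{2\gamma}\le\frac{\|y-\bar y\|^2-\|y^\circ-\bar y\|^2}{2\gamma},
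\]
where the second step uses the projection inequality $\gamma\ip{\nabla\phi_\eps(y)}{y^\circ-\bar y}\le\ip{y-y^\circ}{y^\circ-\bar y}$.

Put $s=\gamma c\eps\le\frac12$. Proposition~\ref{prop:exact}(ii) gives $(1+2s)d_\circ^2\le d^2$. Since $\nabla\phi_\eps=F_y(a^\star,\cdot)$, the bound~\eqref{eq:lipy} gives $\|y^+-y^\circ\|\le\gamma Lr$. Thus
\[
d_+^2\le(1+s)d_\circ^2+\Bigl(1+\frac1s\Bigr)\gamma^2L^2r^2\le\frac{1+s}{1+2s}\,d^2+\frac{2\gamma^2L^2}{s}\,r^2 .
\]
Finally, $(1+s)/(1+2s)\le1-s/2$ for $s\le\frac12$.
\end{proof}

In Lemma~\ref{lem:action}, the action contracts at a rate of order $\theta$, while the error of the request enters with weight $\theta^2$. For small $\theta$, this outweighs the feedback from the action to the request in Lemma~\ref{lem:request}.

\begin{theorem}\label{th:central}
Let Assumptions~\ref{as:convex}--\ref{as:mult} hold and let $(\eps,\theta,\gamma)$ be admissible. Then
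\begin{equation}\label{eq:contr}
E(T(z))\le(1-\nu)E(z)\qquad\forall z\in A\times A,
\end{equation}
and $\SOL(A\times A,F)=\{a^\star\}\times Y_\eps$. From every initial point, Algorithm~\ref{alg:central} satisfies
\[
\|a(t)-a^\star\|\le\sqrt2\,\Delta\,(1-\nu)^t\qquad\forall t\ge0,
\]
and $\|v(a(t),y(t))/\eps-\lambda^\star\|=O((1-\nu)^t)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exact}(i) and~\eqref{eq:lipv},
\begin{equation}\label{eq:price}
\|v(a,y)-\eps\lambda^\star\|\le(L/G)r+Gd .
\end{equation}
Insert this into Lemma~\ref{lem:action} and use the first two inequalities in~\eqref{eq:cons}:
\[
r_+^2\le\Bigl(1-\gamma\theta\eps\mu+\frac{2\gamma\theta^2L^2}{G^2}\Bigr)r^2+2\gamma\theta^2G^2d^2\le(1-3\nu)r^2+\frac{\gamma c\eps}4\,\beta d^2 .
\]
By the definition of $\beta$, Lemma~\ref{lem:request} reads
\[
\beta d_+^2\le\Bigl(1-\frac{\gamma c\eps}2\Bigr)\beta d^2+\nu r^2 .
\]
The third inequality in~\eqref{eq:cons} gives $\gamma c\eps/4\ge2\nu$. Adding the two estimates, we obtain
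\[
r_+^2+\beta d_+^2\le(1-2\nu)(r^2+\beta d^2),
\]
which implies~\eqref{eq:contr}. Every fixed point of $T$ thus has $E=0$, so~\eqref{eq:incl} is an equality. The rates follow from~\eqref{eq:contr}, \eqref{eq:price}, and the bound $E\le\sqrt2\,\Delta$ on $A\times A$.
\end{proof}

\begin{remark}
The stepsize bound in~\eqref{eq:adm} involves only $G$. The thresholds for $\eps$ and $\theta$ also involve the Hoffman constant $H$ and, through~\eqref{eq:epsstar}, the slacks of the inactive constraints. We have not tried to optimize them. Some measure of conditioning must enter, because first-order methods have no dimension-free linear rate even for strongly convex problems with affine constraints~\cite{OX}. Section~\ref{sec:tuning} removes the need to know the thresholds.
\end{remark}

\section{Distributed Two-Copy Scheme}\label{sec:distr}

We now let each agent see only the messages of its neighbors. At time $t$, agent $i$ receives a message from agent $l$ if $w_{il}(t)>0$.

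\begin{assumption}\label{as:graph}
The matrices $W(t)=[w_{il}(t)]$ are nonnegative and row-stochastic, with positive diagonals. Their positive entries are at least $\omega>0$. There is an integer $B\ge1$ such that the union of the communication digraphs over any $B$ consecutive times is strongly connected.
\end{assumption}

Agent $i$ can choose its weights by itself, for instance by averaging whatever it receives. Put
\[
\tau=(N-1)B,\qquad \sigma=(1-\omega^\tau)^{1/\tau}\in(0,1).
\]

Write $z^i=[a^i,y^i]$. Agent $i$ holds an estimate $x_i\in Q\times Q$ of $z$, with blocks $x_i^j\in Q^j\times Q^j$ and $x_i^i=z^i$. It can evaluate its own block
\[
T^i(x_i)=\Pi_{A^i\times A^i}[z^i-\gamma F^i(x_i)]
\]
from $J^i$, $A^i$, and the constraints in $\mathcal J_i$. Algorithm~\ref{alg:distr} combines a relaxed step of $T$ with leader-following estimation, a device used for games without shared constraints in~\cite{YH}. Each message consists of $2D$ numbers.

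\begin{algorithm}[ht]
\caption{Distributed two-copy scheme}\label{alg:distr}
\begin{algorithmic}[1]
\State \textbf{Initialization:} arbitrary $x_i(0)\in Q\times Q$ with $x_i^i(0)\in A^i\times A^i$, and constants $\eps,\theta,\gamma,\alpha$.
\For{$t=0,1,2,\dots$}
\State Agent $i\in[N]$ receives $x_l(t)$ from its current in-neighbors and sets
\begin{align*}
x_i^i(t+1)&=(1-\alpha)\,x_i^i(t)+\alpha\,T^i(x_i(t)),\\
x_i^j(t+1)&=\textstyle\sum_{l=1}^N w_{il}(t)\,x_l^j(t),\qquad j\ne i .
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

For $\alpha\in(0,1]$, convexity keeps $z(t)\in A\times A$ and $x_i(t)\in Q\times Q$ at all times.

\subsection{Convergence Analysis}

The estimation error is controlled by the recent motion of $z$. The following lemma holds for any $\beta\in(0,1]$, and for any rule that updates the blocks $z^i$ within $A^i\times A^i$.

\begin{lemma}\label{lem:est}
Under Assumption~\ref{as:graph}, the error $e(t)=\max_i\|x_i(t)-z(t)\|_\beta$ satisfies
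\[
e(t)\le4\Delta\sigma^t+2\sum_{s=0}^{t-1}\sigma^{t-1-s}\|z(s+1)-z(s)\|_\beta .
\]
\end{lemma}

\begin{theorem}\label{th:distr}
Let Assumptions~\ref{as:convex}--\ref{as:graph} hold and let $(\eps,\theta,\gamma)$ be admissible. Set $b=2+3\sqrt N\gamma(G^2+L)$, and let
\[
0<\alpha\le\frac{\nu(1-\sigma)}{72\,b^2},\qquad \rho=1-\frac{\alpha\nu}2 .
\]
Then, from every initial state, Algorithm~\ref{alg:distr} satisfies
\[
\|a(t)-a^\star\|\le E(z(t))\le4\Delta\rho^t,\qquad e(t)\le5\Delta\rho^t\qquad\forall t\ge0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lip} and $\theta\le\sqrt\beta\le1$, all $z,z'\in Q\times Q$ satisfy
\[
\|F(z)-F(z')\|_\beta\le(G^2+3L)\|a-a'\|+2G^2\sqrt\beta\,\|y-y'\|\le3(G^2+L)\|z-z'\|_\beta .
\]
The projections act on actions and requests separately, so they are nonexpansive in $\|\cdot\|_\beta$. Write
\[
z(t+1)=(1-\alpha)z(t)+\alpha T(z(t))+\alpha\xi(t),\qquad \xi^i(t)=T^i(x_i(t))-T^i(z(t)).
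\]
Since $x_i^i=z^i$, we have $\|\xi^i(t)\|_\beta\le3\gamma(G^2+L)e(t)$, and hence $\|\xi(t)\|_\beta\le b\,e(t)$. Since $T$ fixes the points of $Z^\star$, we also have
\[
\|T(z)-z\|_\beta\le\bigl(2+3\gamma(G^2+L)\bigr)E(z)\le bE(z).
\]
The function $E$ is convex and $1$-Lipschitz in $\|\cdot\|_\beta$. With $E_t=E(z(t))$, these facts and~\eqref{eq:contr} give
\begin{equation}\label{eq:rec}
E_{t+1}\le(1-\alpha\nu)E_t+\alpha b\,e(t),\qquad \|z(t+1)-z(t)\|_\beta\le\alpha b\,(E_t+e(t)).
\end{equation}

The choice of $\alpha$ ensures $\rho-\sigma\ge(1-\sigma)/2$. Therefore
\begin{equation}\label{eq:sums}
\sum_{s=0}^{t-1}\sigma^{t-1-s}\rho^s=\sum_{s=0}^{t-1}\rho^{t-1-s}\sigma^s\le\frac{2\rho^t}{1-\sigma},\qquad
\sum_{s=0}^{t-1}(1-\alpha\nu)^{t-1-s}\rho^s\le\frac{2\rho^t}{\alpha\nu}.
\end{equation}
We prove by induction that
\begin{equation}\label{eq:ind}
E_t\le4\Delta\rho^t,\qquad e(t)\le4\Delta\sigma^t+\frac{\nu\Delta}{2b}\rho^t .
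\end{equation}
The second bound implies $e(t)\le5\Delta\rho^t$. Both bounds hold at $t=0$, since $E_0\le2\Delta$ and $e(0)\le2\Delta$.

Suppose that they hold at all times $s<t$. Unrolling the first inequality in~\eqref{eq:rec}, and using $1-\alpha\nu\le\rho$ and~\eqref{eq:sums}, we get
\[
E_t\le2\Delta\rho^t+\frac{8\alpha b\Delta}{1-\sigma}\rho^t+\Delta\rho^t\le4\Delta\rho^t .
\]
The second inequality in~\eqref{eq:rec} gives $\|z(s+1)-z(s)\|_\beta\le9\alpha b\Delta\rho^s$ for $s<t$. By Lemma~\ref{lem:est} and~\eqref{eq:sums},
\[
e(t)\le4\Delta\sigma^t+\frac{36\alpha b\Delta}{1-\sigma}\rho^t\le4\Delta\sigma^t+\frac{\nu\Delta}{2b}\rho^t .
\]
This proves~\eqref{eq:ind}.
\end{proof}

\subsection{Self-Tuning Parameters}\label{sec:tuning}

Algorithm~\ref{alg:distr} needs no special initialization, so Theorem~\ref{th:distr} applies afresh after any change of parameters. The agents can therefore search for suitable values while running it, as in switching adaptive control~\cite{FB}.

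Fix sequences $\eps_k,\theta_k,\gamma_k,\alpha_k,\eta_k\in(0,1]$, $k\ge1$, such that
\begin{equation}\label{eq:seq}
\eps_k\to0,\qquad\gamma_k\to0,\qquad\frac{\theta_k}{\eps_k^3}\to0,\qquad\frac{\alpha_k}{\gamma_k\theta_k\eps_k}\to0,\qquad\frac{\eta_k}{\alpha_k\gamma_k\theta_k\eps_k}\to0 .
\end{equation}
Suitable powers of $1/k$ will do, whatever the game and the network. Agent $i$ holds a \emph{level} $k_i$, initially $1$, and the time $t_i$ from which it has held this level. At time $t$ it does the following.
\begin{enumerate}
\item It performs the step of Algorithm~\ref{alg:distr} with the parameters of index $k=k_i$.
\item With the same parameters, it computes the local residual
\[
R_i(t)=\|T^i(x_i(t))-z^i(t)\|+\Bigl(\sum_{j\in\mathcal J_i}|\pi_j(x_i(t))-\theta_kv_j(x_i(t))|^2\Bigr)^{1/2}
\]
and tests whether
\begin{equation}\label{eq:test}
R_i(t)\le\frac{k}{\theta_k}\exp\bigl(-\eta_k(t-t_i)\bigr).
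\end{equation}
\item It puts $\hat k=k$ if the test is passed, and $\hat k=k+1$ otherwise. Its level at time $t+1$ is the maximum of $\hat k$ and the current levels of its in-neighbors.
\end{enumerate}
This adds one integer to each message.

\begin{theorem}\label{th:tuning}
Let Assumptions~\ref{as:convex}--\ref{as:graph} hold. There is an integer $k^\star$, independent of the initial state, with the following property. In every run, all levels become equal to a constant $\bar k\le k^\star$ after finitely many steps, and
\[
\|a(t)-a^\star\|=O\bigl(\exp(-\eta_{\bar k}t)\bigr),
\]
with an implied constant that may depend on the run.
\end{theorem}

\begin{proof}
\emph{The levels are bounded.} By~\eqref{eq:seq}, for all large $k$ the parameters of index $k$ satisfy the hypotheses of Theorem~\ref{th:distr}, with $\rho\le\exp(-\eta_k)$.

The residual $R_i$ is a function of $x_i\in Q\times Q$. It is bounded by some $\bar R$ and is $\bar L$-Lipschitz, where $\bar R$ and $\bar L$ do not depend on the level (Lemma~\ref{lem:lip}). For admissible parameters it vanishes on $Z^\star$, by~\eqref{eq:onZ} and~\eqref{eq:incl}. Moreover, $\|\cdot\|\le\|\cdot\|_\beta/\theta_k$ by~\eqref{eq:cons}. An agent at a large level $k$ therefore has
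\begin{equation}\label{eq:resbound}
R_i(t)\le\frac{\bar L}{\theta_k}\bigl(E(z(t))+e(t)\bigr).
\end{equation}
Fix such a large $k=k^\star$ that also satisfies $k\exp(-\tau)>\max\{\bar R,9\bar L\Delta\}$.

The maximal level grows by at most one per step. Suppose that it ever exceeds $k$. Let $s$ be the first time at which some agent has level $k$, and let $t+1$ be the first time at which some agent has level $k+1$. Then an agent $i$ at level $k$ fails~\eqref{eq:test} at time $t$, and $t_i\ge s$.

If $t\le s+\tau$, the right-hand side of~\eqref{eq:test} is at least $k\exp(-\tau)>\bar R$, so the test cannot fail. Suppose that $t>s+\tau$. Until all agents hold level $k$, it reaches at least one new agent in every $B$ steps. Hence all agents hold it throughout $[s+\tau,t]$. Theorem~\ref{th:distr}, started at time $s+\tau$, and~\eqref{eq:resbound} give
\[
R_i(t)\le\frac{9\bar L\Delta}{\theta_k}\exp\bigl(-\eta_k(t-s-\tau)\bigr)\le\frac k{\theta_k}\exp\bigl(-\eta_k(t-t_i)\bigr).
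\]
Again the test cannot fail. This contradiction shows that no level exceeds $k^\star$.

\emph{Convergence.} The levels are nondecreasing, so they are eventually constant. By connectivity they then have a common value $\bar k$. The parameters of index $\bar k$ need not be admissible, but all tests are passed from that time on. Thus $R_i(t)=O(\exp(-\eta_{\bar k}t))$ for every $i$.

Since $\|z^i(t+1)-z^i(t)\|\le R_i(t)$, the sequence $z(t)$ converges at this rate to some $\bar z=[\bar a,\bar y]\in A\times A$. By Lemma~\ref{lem:est}, $x_i(t)\to\bar z$ for every $i$. By continuity, $T(\bar z)=\bar z$ and $\bar\pi:=\pi(\bar z)=\theta_{\bar k}v(\bar z)$. The latter identity means $\bar\pi=[g(\bar a)+\bar\pi]_+$, that is,
\[
\bar\pi\ge0,\qquad g(\bar a)\le0,\qquad\ip{\bar\pi}{g(\bar a)}=0 .
\]
The former gives $-\nabla g(\bar a)^\top\bar\pi-\theta_{\bar k}\eps_{\bar k}M(\bar a)\in\mathcal N_A(\bar a)$. Hence~\eqref{eq:KKT} holds at $\bar a$ with $\lambda=\bar\pi/(\theta_{\bar k}\eps_{\bar k})$, and $\bar a=a^\star$.
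\end{proof}

\section{Limits of One-Copy Schemes}\label{sec:lower}

We now show that the sublinear rate in~\cite{TLB} is forced by the choice of state. The games $\Gamma_p$ of Example~\ref{ex:two} suffice for this. Their constants $\eps^\star$ and $\theta^\star$ can be chosen uniformly in $p$, so our schemes converge linearly on the whole family with a single choice of parameters.

\begin{definition}
A \emph{one-copy scheme} for the family $\{\Gamma_p\}$ has a state $x=[x_1,x_2]$, where $x_i$ is either the action of agent $i$ or its estimate of the joint action. The updates have the form
\[
x_i(t+1)=\Phi_{i,t}(x(t);p^i),\qquad i=1,2 .
\]
Let $x^\star(p)$ be the state that represents the v-GNE of $\Gamma_p$.
\begin{itemize}
\item The scheme is \emph{convergent} if $x(t)\to x^\star(p)$ for every $p$, every initial time, and every initial state.
\item It is \emph{stable} if, for every $p$, there are $\chi$ and $t_0$ such that any two trajectories started at a time $s\ge t_0$ satisfy $\|x(t)-x'(t)\|\le\chi\|x(s)-x'(s)\|$ for all $t\ge s$.
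\end{itemize}
\end{definition}

The maps $\Phi_{i,t}$ are arbitrary. An agent may use its own cost and all the constraints in any way, including exact projections onto $A\cap C$. The only restriction is that the scheme is \emph{uncoupled}: no agent sees the cost of the other.

On $\Gamma_p$, a step of either algorithm of~\cite{TLB} has the form $x\mapsto\Pi[U(x)-\delta_t(Px-q)]$. Here $\Pi$ is a projection onto a convex set, $U$ is an averaged map, $P$ is an orthogonal projector, $q$ is a constant vector, and $\delta_t\downarrow0$. Such a map is nonexpansive for large $t$. Both algorithms are therefore stable one-copy schemes.

The proof below combines the agents of two different games. This argument is familiar from the study of message spaces~\cite{MR} and of uncoupled dynamics~\cite{HM}.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(i)] No one-copy scheme whose maps are independent of $t$ and continuous in $x$ is convergent.
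\item[(ii)] Let a one-copy scheme be convergent and stable. Then, for all $h\in[1,2]$ with at most one exception, every trajectory in the game $\Gamma_{[h,h]}$ satisfies
\[
\sum_t\|x(t)-x^\star([h,h])\|=\infty .
\]
In particular, the error is not $O(t^{-1-\delta})$ for any $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $x^\star(p)=0$ if and only if $p^1=p^2$. Write $\Phi_t(\cdot;p)$ for the joint update. For $h\ne h'$ and $p=[h,h']$,
\begin{equation}\label{eq:cross}
\|\Phi_t(0;p)\|\le\|\Phi_t(0;[h,h])\|+\|\Phi_t(0;[h',h'])\|,
\end{equation}
because each block on the left is a block of one of the vectors on the right.

(i) If the scheme is convergent, continuity makes $0$ a fixed point for $[h,h]$ and for $[h',h']$. By~\eqref{eq:cross}, it is also a fixed point for $p$. This contradicts convergence to $x^\star(p)\ne0$.

(ii) Suppose that both $[h,h]$ and $[h',h']$ have a trajectory with $\sum_t\|x(t)\|<\infty$. For large $t$, stability gives
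\[
\|\Phi_t(0;[h,h])\|\le\|x(t+1)\|+\chi\|x(t)\|,
\]
and likewise for $h'$. By~\eqref{eq:cross}, $\sum_t\|\Phi_t(0;p)\|<\infty$.

Let $x^{(s)}$ be the trajectory for $p$ that starts from $0$ at time $s$, and let $\chi$ now be the stability constant for $p$. At time $s+1$, the trajectories $x^{(s)}$ and $x^{(s+1)}$ differ by $\Phi_s(0;p)$. For large $s$ and all $t>s$, it follows that
\[
\|x^{(s)}(t)-x^{(s+1)}(t)\|\le\chi\|\Phi_s(0;p)\| .
\]
Summing over $s_0\le s<t$ and using $x^{(t)}(t)=0$, we obtain
\[
\|x^{(s_0)}(t)\|\le\chi\sum_{s\ge s_0}\|\Phi_s(0;p)\|\qquad\forall t\ge s_0 .
\]
For large $s_0$, the right-hand side is smaller than $\|x^\star(p)\|$. Then $x^{(s_0)}$ does not converge to $x^\star(p)$, a contradiction.
\end{proof}

\section{Conclusion}

The v-GNE of a strongly monotone game with smooth convex shared constraints can be computed at a linear rate without storing or exchanging multipliers. A second copy of the action is enough, even with degenerate constraints, switching directed networks, and unknown problem constants. With a single copy, stable uncoupled schemes cannot have summable errors.

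Our parameter bounds are conservative, and we have not evaluated the schemes numerically. The best dependence of the rate on the conditioning of the constraints remains open. So do the cases of general convex local sets and of merely monotone games.

\appendix

\subsection{Proof of Lemma~\ref{lem:eb}}

Let $a\in A$ and $\bar a=\Pi_{A\cap C}(a)$. Since $\ip{M^\star}{\bar a-a^\star}\ge0$, the error bound gives
\[
\ip{M^\star}{a-a^\star}\ge-\kappa\|M^\star\|\,\|[g(a)]_+\| .
\]
With $S=\{\lambda\ge0:\|\lambda\|\le\kappa\|M^\star\|\}$, this says that
\[
\min_{a\in A}\max_{\lambda\in S}\bigl\{\ip{M^\star}{a-a^\star}+\ip{\lambda}{g(a)}\bigr\}\ge0 .
\]
The function in braces is continuous and convex--concave, and both sets are compact and convex. By the minimax theorem, some $\lambda\in S$ makes it nonnegative on all of $A$. Taking $a=a^\star$ shows that $\ip{\lambda}{g(a^\star)}=0$, so $a^\star$ is a minimizer. Its first-order optimality condition completes~\eqref{eq:KKT}.\hfill$\square$

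\subsection{Proof of Lemma~\ref{lem:lip}}

Let $\ell_a(y)=g(a)+\nabla g(a)(y-a)$. Then
\[
\ell_a(y)-\ell_{a'}(y)=\bigl(g(a)-g(a')-\nabla g(a')(a-a')\bigr)+\bigl(\nabla g(a)-\nabla g(a')\bigr)(y-a).
\]
The norm of this vector is at most $\frac12L_g\|a-a'\|^2+L_g\Delta\|a-a'\|$. Hence
\begin{equation}\label{eq:lipv2}
\|v(a,y)-v(a',y')\|\le2L_g\Delta\|a-a'\|+G\|y-y'\|,
\end{equation}
which implies~\eqref{eq:lipv}.

Convexity gives $\ell_a(y)\le g(y)$. Since $g(a^\star)\le0$, we have $\|[g]_+\|\le G\Delta$ on $Q$. Therefore $\|v\|\le G\Delta$ and $\|\pi\|\le2G\Delta$ on $Q\times Q$. With primes marking values at $(a',y')$, it follows that
\begin{align*}
\|F_y-F_y'\|&\le(GL_g\Delta+L_M)\|a-a'\|+G\|v-v'\|,\\
\|F_a-F_a'\|&\le(2GL_g\Delta+L_M)\|a-a'\|+G\bigl(G\|a-a'\|+\theta\|v-v'\|\bigr).
\end{align*}
Substituting~\eqref{eq:lipv2} and using $L\ge L_M+3GL_g\Delta$ proves~\eqref{eq:lipy} and~\eqref{eq:lipa}.\hfill$\square$

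\subsection{Proof of Lemma~\ref{lem:est}}

Fix $j$, and let $W_j(t)$ be $W(t)$ with row and column $j$ deleted. The errors $e_i^j=x_i^j-z^j$ satisfy $e_j^j=0$ and
\begin{equation}\label{eq:err}
e_i^j(t+1)=\sum_{l\ne j}w_{il}(t)e_l^j(t)-\bigl(z^j(t+1)-z^j(t)\bigr),\qquad i\ne j .
\end{equation}

Fix $t$. For $i\ne j$, let $1-\zeta_i(s)$ be the $i$th row sum of $W_j(t+s-1)\cdots W_j(t)$, and put $\zeta_j(s)=1$. For $i\neq j$ we then have
\[
\zeta_i(0)=0,\qquad \zeta_i(s+1)=\sum_{l=1}^N w_{il}(t+s)\zeta_l(s).
\]
By induction, each $\zeta_i(s)$ is either zero or at least $\omega^s$. The set $\{i:\zeta_i(s)>0\}$ never shrinks, because the diagonal weights are positive. Until it equals $[N]$, it gains an element in every $B$ steps, by strong connectivity. Hence any product of $\tau$ consecutive matrices $W_j$ has row sums at most $1-\omega^\tau$.

Some row of some $W(t)$ has two positive entries, so $\omega\le\frac12$. A product of $s$ consecutive matrices $W_j$ therefore has row sums at most $(1-\omega^\tau)^{\lfloor s/\tau\rfloor}\le2\sigma^s$. Unrolling~\eqref{eq:err} gives
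\[
\|e_i^j(t)\|_\beta\le2\sqrt2\,\sigma^t\operatorname{diam}Q^j+2\sum_{s=0}^{t-1}\sigma^{t-1-s}\|z^j(s+1)-z^j(s)\|_\beta .
\]
Take the Euclidean norm over $j\in[N]$. The triangle inequality and $\sum_j(\operatorname{diam}Q^j)^2\le\Delta^2$ give the claim.\hfill$\square$

\end{document}
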